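\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\supprt}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Optimal Recovery of Random Sparse Signals\\ over Graph Incidence Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random sparse signal is often determined by its measurements at sparsity levels that no known efficient and stable algorithm can reach. This gap has been closed for specially designed dictionaries, but in a network the dictionary is an incidence matrix and cannot be designed. In this paper, we show that for signals with random support and continuously distributed values there is no such gap on any graph. We give a local, linear time algorithm that recovers all but an arbitrarily small fraction of the entries that the measurements determine, at a noise level independent of the size of the graph. In particular, if an oracle that is told the support can recover almost all entries, then so can this algorithm. The noiseless result holds for every dictionary with at most two nonzeros per column and is false for three. We also give a nearly linear time algorithm that recovers the whole signal at every sparsity rate below the oracle's threshold, on every sequence of graphs. Finally, we show that with more precise measurements the support need not be random.
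\end{abstract}

\section{INTRODUCTION}
Sparse recovery \cite{donoho2006} asks for a signal $\bar{x}\in\R^n$ with few nonzero entries, given $m<n$ measurements $y=\Phi\bar{x}$. The usual estimate is the solution of
\begin{equation}\label{eq:l1}
\min_x \|x\|_1 \ \text{ s.t. } \ y=\Phi x .
\end{equation}
When the nonzero values are drawn from a continuous distribution, far fewer measurements determine $\bar{x}$ than \eqref{eq:l1} requires \cite{wu2010}. Reaching this limit efficiently and stably is difficult. For dense random dictionaries, even message passing tuned to the signal distribution fails over a whole range of sparsity levels at which the signal is determined \cite{krzakala2012}. This range can be removed by designing the dictionary \cite{krzakala2012,donoho2013}.

In a network there is nothing to design. The signal is a flow on the edges, the measurements are the net flows at the vertices, and $\Phi$ is the incidence matrix of the given graph. Zhao, Kaba, Vidal, Robinson and Mallada \cite{zhao2018,kaba2021} proved that \eqref{eq:l1} recovers all signals with support $S$ exactly when $S$ contains less than half of every cycle. They also noticed that random values allow more. Such values do not cancel at a vertex, so the vertices with zero measurement can be discarded before solving \eqref{eq:l1}. This leaves open how much can be gained from random values, and whether the full gain is available to an efficient algorithm.

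Testing for exact cancellation is an established technique. It underlies verification decoding \cite{luby2005,sudocodes}, a list version of which reaches the iterative erasure threshold on random ensembles of sparse matrices \cite{zhang2011}. Searching for vertex sets of zero total charge underlies clustering decoders for topological codes on lattices \cite{bravyi2013,anwar2014}. Our first two algorithms belong to this family. The earlier analyses depend on the graph being locally a tree, or a lattice. The goal of this paper is to prove optimality, against all decoders, with no assumption on the graph. To our knowledge no result of this kind was known.

Our main contributions are the following. In the first two, each edge belongs to the support independently with probability $p$.
\begin{enumerate}
\item We identify the entries that the measurements determine, and show that a local, linear time algorithm finds all but $\gamma n$ of them in expectation, for any fixed $\gamma>0$ (Theorem~\ref{thm:local}). This holds for every graph and every $p\in(0,1)$, including critical values, and at a constant noise level. It follows that knowing the support does not enlarge the set of rates $p$ at which almost all entries can be recovered. The key estimate adapts the percolation argument of Aizenman, Kesten and Newman \cite{akn1987}, in the martingale form of Hutchcroft \cite{hutchcroft2020}.

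\item We give a support-dependent condition, checkable in linear time, under which a peeling algorithm recovers the whole signal. We prove that the condition holds with high probability at rate $p$ whenever an oracle that knows the support succeeds with high probability at rate $p+\epsilon$ (Theorem~\ref{thm:exact}). The algorithm takes $n(\log n)^{O(1/\epsilon)}$ operations and tolerates inverse polynomial noise.

\item We show that arbitrary supports can be handled in polynomial time if the measurements have polynomially many correct bits (Theorem~\ref{thm:lll}). This complement follows the lattice method of \cite{lagarias1985,frieze1986}.
\end{enumerate}

Section II fixes the notation and the signal model. Section III contains the algorithms and the proofs. Section IV compares the results with $\ell_1$-minimization and shows that they do not extend to three nonzeros per column. Section V concludes.

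\section{PRELIMINARIES}

\subsection{Notation}
Throughout, $\Phi\in\R^{m\times n}$ has no zero row and no zero column. Its column with index $e$ is $\Phi_e$, and $\Phi_S$ is the submatrix with columns in $S$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$. For $z\in\R^m$ we write $z(U):=\sum_{v\in U}z_v$. Matrices are stored by their nonzero entries, and running times count arithmetic operations, except in Theorem~\ref{thm:lll}, where they count bit operations.

\subsection{Graph theory}
We call $\Phi$ \emph{2-sparse} if each column has at most two nonzero entries. Such a matrix defines a graph $\mathcal{G}$ whose vertices are the rows and whose edges are the columns. An edge \emph{touches} the rows in which it is nonzero. Parallel edges and edges with only one end are allowed. The main example is the \emph{incidence matrix} $A=(a_{ve})$ of a simple directed graph, whose column $e$ has $-1$ at the tail of $e$ and $1$ at its head.

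The \emph{volume} $\vol(U)$ of a vertex set is the sum of the degrees of its vertices. The total volume is at most $2n$, so $m\le 2n$. The set of edges with one end in $U$ and the other outside is $\delta(U)$, and $\delta_H(U)$ denotes the same set in a subgraph $H$.

A \emph{tree} is a connected acyclic subgraph whose edges all have two ends. A single vertex counts as a tree. For a tree $T$ there is, up to scaling, a unique nonzero vector $u_T\in\R^m$ that is supported on the vertices of $T$ and orthogonal to the columns of $T$. It is found by propagating one value along the edges, so it is nonzero at every vertex of $T$. The \emph{boundary} of $T$ is
\begin{equation*}
\partial T:=\{e \mid u_T^\top\Phi_e\neq0\}.
\end{equation*}
For an incidence matrix we take $u_T$ to be the indicator of the vertex set $U$ of $T$, and then $\partial T=\delta(U)$.

\begin{lemma}\label{lem:trees}
A vertex lies in at most $2^k$ trees of volume at most $k$, and these can be listed in $2^{O(k)}$ operations.
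\end{lemma}
\begin{proof}
Grow the tree from the vertex. At each step take the first unexamined edge that touches the current tree, and decide whether it belongs to the tree. At most $k$ edges touch the final tree, so it is specified by at most $k$ binary decisions.
\end{proof}

\begin{defn}
The \emph{clusters} of an edge set $S$ are the vertex sets of the connected components of the spanning subgraph with edges $S$. A cluster $K$ is \emph{balanced} if some nonzero $u_K$ supported on $K$ satisfies $u_K^\top\Phi_S=0$.
\end{defn}

If $K$ is balanced and $T\subseteq S$ is a spanning tree of $K$, then $u_K$ is a multiple of $u_T$, and we write $\partial K:=\partial T$. For an incidence matrix all clusters are balanced.

\begin{remark}\label{rem:span}
Each edge of $S$ touches only one cluster, so the vectors $u_K$ span the orthogonal complement of $\range(\Phi_S)$. Hence $\Phi_e\notin\range(\Phi_S)$ if and only if $e\in\partial K$ for some balanced cluster $K$ of $S$.
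\end{remark}

\subsection{Probability}
Let $S$ contain each edge independently with probability $p$. Differentiating the product measure gives, for any function $f$ of $S$, Russo's formula
\begin{equation}\label{eq:russo}
\frac{d}{dp}\E f(S)=\sum_e\E\big[f(S+e)-f(S-e)\big].
\end{equation}
We use two other standard facts. By Doob's inequality, a martingale satisfies $\E\max_{s\le t}|M_s|\le2(\E M_t^2)^{1/2}$. A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ \cite{kaas1980}.

\subsection{Sparse Recovery}
\begin{defn}[Signal model]
A signal $\bar{x}$ with support $S$ has \emph{random values} if, given $S$, its nonzero entries are independent and have densities bounded by $1$. It is a \emph{random signal of rate} $p$ if, in addition, $S$ contains each edge independently with probability $p$.
\end{defn}

The bound $1$ only fixes the scale. The densities need not be equal or known. We observe
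\begin{equation}
y=\Phi\bar{x}+\nu,\qquad \|\nu\|_\infty\le\sigma,
\end{equation}
where $\sigma\geq 0$ is known and $\nu$ may depend on $\bar{x}$. Given $S$, a nonzero integer combination $X$ of the entries of $\bar{x}_S$ has density at most $1$, so
\begin{equation}\label{eq:anti}
\Prob(|X|\le t\mid S)\le2t .
\end{equation}
Any nonzero real combination is nonzero almost surely.

A \emph{decoder} is a measurable map that takes $y$ and outputs, for each edge, a real number or the symbol ``?''. It \emph{recovers} $e$ if it outputs $\bar{x}_e$. An \emph{oracle} is a decoder that is also given $S$. No limit is placed on the running time of either.

\begin{lemma}\label{lem:line}
Let $\bar{x}$ have random values and support $S$. Let $I$ be a set of rows, and suppose that some $w$ supported in $S$ has $w_e\ne0$ and $(\Phi w)_I=0$. Then any measurable function of $(\Phi\bar{x})_I$ differs from $\bar{x}_e$ almost surely.
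\end{lemma}
\begin{proof}
On a line in $\R^S$ parallel to $w$ the function is constant, so it equals $x_e$ at no more than one point. By Fubini's theorem the set where they agree has measure zero.
\end{proof}

\section{Main Results}
In this section we answer the following questions.
\begin{enumerate}
\item Which entries of a random signal can be recovered at all, and how many of them can be recovered in linear time?
\item Up to what rate can the whole signal be recovered efficiently and stably?
\item What remains possible when the support is arbitrary?
\end{enumerate}

\subsection{Topological Characterization of the Recoverable Entries}

\begin{defn}
The \emph{closure} of $S$ is $\bar{S}:=\{e\mid\Phi_e\in\range(\Phi_S)\}$. An edge $e$ is \emph{determined} if $w_e=0$ for every $w$ supported in $\bar{S}$ with $\Phi w=0$. It is \emph{spanned} if $\Phi_e\in\range(\Phi_{S-e})$.
\end{defn}

A spanned edge is never determined. For an incidence matrix, $\bar{S}$ consists of the edges with both ends in one cluster, and an edge is determined exactly when it lies on no cycle of $\bar{S}$. An edge of $S$ is spanned exactly when it lies on a cycle of $S$. We define
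\begin{align*}
\beta(p)&:=\tfrac1n\,\E\,|\{e\in S\mid e\text{ is spanned}\}|,\\
\pi(p)&:=\Prob(\text{some edge of }S\text{ is spanned}).
\end{align*}
For an incidence matrix, $\pi(p)$ is the probability that $S$ contains a cycle.

\begin{prop}\label{prop:limits}
Let $\bar{x}$ be a random signal of rate $p\in(0,1)$ and let $\sigma=0$.
\begin{enumerate}
\item[(a)] Every oracle fails to recover at least $\beta(p)n$ entries in expectation, and fails to recover $\bar{x}$ with probability at least $\pi(p)$.
\item[(b)] Some decoder almost surely recovers all determined edges and outputs ``?'' on the others.
\item[(c)] If the densities of the values are positive everywhere, then a decoder that almost surely outputs no wrong number almost surely outputs ``?'' on every edge that is not determined.
\end{enumerate}
\end{prop}
\begin{proof}
Part (a) is Lemma~\ref{lem:line} applied to the spanned edges of $S$.

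For (b), $y$ almost surely avoids any given finite family of proper subspaces of $L:=\range(\Phi_S)$. So $L$ is the smallest subspace spanned by columns that contains $y$, and $\bar{S}$ is known. All solutions of $\Phi x=y$ supported in $\bar{S}$ agree on the determined edges.

For (c), fix $S$ and an edge $e$ that is not determined. The support equals $\bar{S}$ with positive probability. In that event any number output for $e$ is almost surely wrong, by Lemma~\ref{lem:line}, so the output is almost surely ``?''. The laws of $y$ given support $S$ and given support $\bar{S}$ are both equivalent to Lebesgue measure on $L$. Hence the output is also almost surely ``?'' when the support is $S$.
\end{proof}

Whether an edge is determined can depend on arbitrarily distant parts of the graph. The next lemma shows that this happens for few edges. By Remark~\ref{rem:span}, an edge $e$ that is not spanned lies in $\partial K$ for some balanced cluster $K$ of $S-e$. We call $e$ \emph{$k$-visible} if some such $K$ has volume at most $k$, and \emph{$k$-hidden} otherwise. Thus each edge is spanned, $k$-visible or $k$-hidden, and its type depends only on $S-e$. Let $N_k$ be the number of $k$-hidden edges.

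\begin{lemma}\label{lem:hidden}
For every 2-sparse $\Phi$, every $p\in(0,1)$ and every integer $k\ge1$,
\begin{equation}
\E N_k\le\frac{20\,n}{\sqrt{k\,p(1-p)}} .
\end{equation}
\end{lemma}
\begin{proof}
We bound in two ways the derivative of the mean of
\begin{equation*}
f(S):=\sum_{K\text{ balanced}}\min\{\vol(K)/k,\,1\}.
\end{equation*}

Adding an edge never increases $f$. Indeed, $t\mapsto\min\{t/k,1\}$ is subadditive, and a cluster that contains a previously unbalanced cluster is unbalanced. Moreover, if $e$ is $k$-hidden, then $f(S-e)-f(S+e)=1$. To see this, suppose first that $e$ touches a single cluster $K$ of $S-e$. Then $K$ is balanced, $\vol(K)>k$ and $e\in\partial K$, so adding $e$ makes $K$ unbalanced. Suppose next that $e$ joins two clusters. At least one is balanced, and each balanced one has $e$ in its boundary and therefore has volume above $k$. Their total contribution to $f$ drops from $2$ to $1$ or from $1$ to $0$. By \eqref{eq:russo},
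\begin{equation}\label{eq:first}
\E N_k\le-\frac{d}{dp}\E f(S).
\end{equation}

Now let $K_v$ be the cluster of the vertex $v$. Put $g_v:=1/\max\{k,\vol(K_v)\}$ if $K_v$ is balanced, and $g_v:=0$ otherwise, so that $f=\sum_v\deg(v)g_v$. Explore $K_v$ from $v$ by revealing, one at a time, whether the edges that touch the part found so far belong to $S$. The exploration reveals edges $e_1,\dots,e_\tau$ with $\tau\le\vol(K_v)$, and its outcome determines $g_v$. The sums
\begin{equation*}
M_t:=\sum_{i\le\min\{t,\tau\}}(\mathbf{1}_{e_i\in S}-p)
\end{equation*}
form a martingale with $\E M_t^2\le t\,p(1-p)$. An outcome with $a$ edges in $S$ and $b$ edges outside has probability $p^a(1-p)^b$, whose logarithmic derivative is $M_\tau/(p(1-p))$. Therefore
\begin{equation}\label{eq:second}
\frac{d}{dp}\E g_v=\frac{\E[g_vM_\tau]}{p(1-p)} .
\end{equation}
Split according to the integer $j\ge0$ for which $2^jk\le\max\{k,\tau\}<2^{j+1}k$. Doob's inequality gives
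\begin{align*}
\E[g_v|M_\tau|]&\le\sum_{j\ge0}\frac{1}{2^jk}\,\E\max_{t\le2^{j+1}k}|M_t|\\
&\le\sqrt{\frac{8p(1-p)}{k}}\sum_{j\ge0}2^{-j/2}\le10\sqrt{\frac{p(1-p)}{k}} .
\end{align*}
The result follows from \eqref{eq:first}, \eqref{eq:second} and $\sum_v\deg(v)\le2n$.
\end{proof}

\begin{remark}
For incidence matrices, Lemma~\ref{lem:hidden} is a finite, edge-averaged form of the two-ghost inequality of \cite{hutchcroft2020}, which builds on \cite{akn1987}. Averaging over the edges replaces the transitivity assumed there.
\end{remark}

\subsection{Linear Time Recovery of the Determined Entries}
A small balanced cluster reveals itself through a vanishing combination of the measurements, and this certifies that its boundary edges are zero. Algorithm~\ref{alg:local} collects these certificates. It then solves every small equation in which only one unknown remains. It uses neither $p$ nor the distribution of the values.

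\begin{algorithm}[H]
\caption{Local recovery.}
\label{alg:local}
\begin{algorithmic}[1]
\State \textbf{INPUT:} $y$, $\Phi$, $\sigma$, and an integer $h\ge1$.
\State Set $k=h^3$, and $\hat{x}_e=\,?$ for every edge $e$.
\State Let $Z$ be the union of $\partial T$ over all trees $T$ of volume at most $k$ with $|u_T^\top y|\le k\sigma$. Set $\hat{x}_Z=0$.
\State For each tree $T$ of volume at most $h$ such that $\partial T\setminus Z$ is a single edge $e$, set $\hat{x}_e=u_T^\top y/u_T^\top\Phi_e$.
\State \Return $\hat{x}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:local}
Let $\Phi$ be 2-sparse, let $\bar{x}$ be a random signal of rate $p\in(0,1)$, and put
\begin{equation*}
\gamma:=\frac{100}{\sqrt{h\,p(1-p)}} .
\end{equation*}
Algorithm~\ref{alg:local} takes $2^{O(h^3)}n$ operations, and $\hat{x}_e$ depends only on the data within distance $2h^3$ of $e$.
\begin{enumerate}
\item[(a)] If $\sigma=0$, it almost surely outputs no wrong number. In expectation it outputs ``?'' on at most $\gamma n$ determined edges, and on at most
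\begin{equation}\label{eq:total}
\big(\gamma+5h\,\beta(p)/p\big)\,n
\end{equation}
edges in total.
\item[(b)] If $\Phi$ is an incidence matrix, both bounds hold for every $\sigma\ge0$. The expected number of output values with error greater than $h\sigma$ is at most $2^{O(h^3)}\sigma n$.
\end{enumerate}
All implied constants are absolute.
\end{thm}
\begin{proof}
The claims on time and locality follow from Lemma~\ref{lem:trees} and the description of the algorithm.

(a) Almost surely, $u_T^\top y=0$ holds exactly for the trees with $\partial T\cap S=\emptyset$. Then $Z\cap S=\emptyset$, and all numbers output in Steps 3 and 4 are correct. Also,
\begin{equation}\label{eq:inZ}
\text{every $k$-visible edge outside $S$ belongs to $Z$},
\end{equation}
because the cluster that makes it visible is a balanced cluster of $S$, whose boundary avoids $S$.

Let $e$ be an $h$-visible edge on which the output is ``?''. By \eqref{eq:inZ}, $e\in S$. Choose a balanced cluster $K$ of $S-e$ with $\vol(K)\le h$ and $e\in\partial K$. Then $\partial K\cap S=\{e\}$. Step 4 did not assign $\hat{x}_e$, so $\partial K\setminus Z$ contains an edge $j\ne e$. We say that $e$ \emph{blames} $j$. Since $j\notin S$, \eqref{eq:inZ} shows that $j$ is $k$-hidden or spanned.

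If $j$ is spanned, then $e$ is not determined. Indeed, write $\Phi_j=\Phi_Sc$. Then $0\ne u_K^\top\Phi_j=c_e\,u_K^\top\Phi_e$, so $c_e\ne0$. This gives a null vector that is supported in $S+j\subseteq\bar{S}$ and is nonzero at $e$.

We claim that each edge is blamed at most $4h$ times. A blamed edge touches the cluster $K$ above. So it suffices to show, for each vertex $v$, that at most $2h$ edges $e\in S$ have the following property: the cluster $K(e)$ of $v$ in $S-e$ has volume at most $h$ and is touched by $e$. All such edges touch the cluster $K_v$ of $v$ in $S$, which settles the case $\vol(K_v)\le2h$. If $\vol(K_v)>2h$, each such $e$ is a bridge of $K_v$. For two different bridges, the sides that contain $v$ are either strictly nested or together cover $K_v$. The second alternative is excluded by the volumes. So the sets $K(e)$ form a strict chain, and there are at most $h$ of them. This proves the claim.

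Let $N$ be the number of spanned edges. We have shown that ``?'' is output on at most $N_h+4hN_k$ determined edges, and on at most $N_h+4hN_k+(1+4h)N$ edges in total. Since $k=h^3$, Lemma~\ref{lem:hidden} gives $\E[N_h+4hN_k]\le\gamma n$. Whether $e$ is spanned is independent of whether $e\in S$, so $\E N=\beta(p)n/p$. This proves (a).

(b) A tree of volume at most $k$ has at most $k$ vertices. If $\partial T\cap S=\emptyset$, it therefore passes the test in Step 3 whatever the noise. So $Z$ almost surely contains its noiseless counterpart, and every edge that receives a number without noise still receives one.

A tree with $\partial T\cap S\ne\emptyset$ passes only if $|u_T^\top A\bar{x}|\le2k\sigma$. By \eqref{eq:anti} and Lemma~\ref{lem:trees},
\begin{equation*}
\E|Z\cap S|\le m2^k\cdot4k\sigma\cdot k .
\end{equation*}
A value set in Step 3 is exact unless its edge lies in $Z\cap S$. A value set in Step 4 has error at most $h\sigma$ unless $\partial T$ meets $Z\cap S$, and an edge lies in the boundary of at most $2^{h+1}$ trees of volume at most $h$. So at most $(1+2^{h+1})|Z\cap S|$ values have error greater than $h\sigma$.
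\end{proof}

By Proposition~\ref{prop:limits}(c), when the densities are positive, Algorithm~\ref{alg:local} is within $\gamma n$ entries of the best decoder that makes no mistakes. The bound \eqref{eq:total} also allows a comparison with oracles that do make mistakes.

\begin{cor}\label{cor:almost}
Consider any sequence of 2-sparse dictionaries with $n\to\infty$, a fixed rate $p\in(0,1)$, and $\sigma=0$. If some oracle recovers all but $o(n)$ entries in expectation, then so does Algorithm~\ref{alg:local}, in $n^{1+o(1)}$ operations.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:limits}(a), $\beta(p)\to0$. Let $h\to\infty$ so slowly that $h\beta(p)\to0$ and $h^3=o(\log n)$, and apply \eqref{eq:total}.
\end{proof}

\subsection{Guarantees for Recovery of the Whole Signal}
In this subsection $\Phi$ is the incidence matrix $A$ of a simple graph $\mathcal{G}$. To recover every entry we must also find the large clusters, and a cluster can have polynomially many vertices even when $S$ is a forest. We will remove clusters one at a time. Once its neighbors have been removed and its leaves pruned, a large cluster has a short description.

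Fix integers $k,\ell\ge1$. A vertex set $U$ is a \emph{candidate} in a subgraph $H$ if it induces in $H$ a tree that has no path with $\ell$ edges, and $1\le|\delta_H(U)|\le k$.

\begin{lemma}\label{lem:cand}
If $H$ has no vertex of degree one, then a vertex $v$ lies in at most $(\ell+1)^k$ candidates. They can be listed in $O(k\ell(\ell+1)^k)$ operations.
\end{lemma}
\begin{proof}
Let $U\ni v$ be a candidate. Root its tree at $v$, and attach a new leaf for each edge of $\delta_H(U)$. Every vertex of $U$ has degree at least two in $H$, so it has a child. The leaves are therefore exactly the new ones. There are at most $k$ of them, and their depths lie in $\{1,\dots,\ell\}$.

List these depths in depth-first order, using the order of the adjacency lists of $H$. The list determines $U$. To reach the next leaf, return to the deepest vertex that has an unexplored edge, take the first such edge, and follow first edges down to the listed depth. There are at most $(\ell+1)^k$ lists, and each is decoded and checked in $O(k\ell)$ operations.
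\end{proof}

In Algorithm~\ref{alg:peel}, all choices are made by a fixed rule. Whenever an edge is deleted, both of its ends are added to the work list $W$.

\begin{algorithm}[H]
\caption{Recovery by peeling.}
\label{alg:peel}
\begin{algorithmic}[1]
\State \textbf{INPUT:} $y$, $\mathcal{G}$, $\sigma$, $k$, $\ell$.
\State Set $H=\mathcal{G}$ and $z=y$. Let $W$ contain all vertices.
\While{$W\ne\emptyset$ or $H$ has a vertex of degree one}
\If{some $v$ has a single edge $e$ in $H$, joining it to $u$}
\State Set $\hat{x}_e=a_{ve}z_v$ and delete $e$.
\State Add $z_v$ to $z_u$, then set $z_v=0$.
\Else
\State Remove a vertex $v$ from $W$.
\If{some candidate $U\ni v$ has $|z(U)|\le m\sigma$}
\State Set $\hat{x}=0$ on $\delta_H(U)$ and delete these edges.
\State Return $v$ to $W$.
\EndIf
\EndIf
\EndWhile
\State If $H$ still has an edge, report failure.
\State Set to zero the entries with $|\hat{x}_e|\le m\sigma$.
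\State \Return $\hat{x}$
\end{algorithmic}
\end{algorithm}

We call Steps 8 and 9 a \emph{scan} of $v$. There are $m$ initial insertions into $W$, at most $2n$ caused by deletions, and at most $n$ caused by successful scans. So there are at most $5n$ scans. By Lemma~\ref{lem:cand}, the algorithm tests at most
\begin{equation}
Q:=5n(\ell+1)^k
\end{equation}
candidates and takes $O(k\ell Q)$ operations on every input.

\begin{prop}\label{prop:support}
Let $\bar{x}$ have random values and a support $S$ with the following properties.
\begin{enumerate}
\item[(C1)] Every cluster of $S$ induces a tree in $\mathcal{G}$.
\item[(C2)] $S$ contains no path with $\ell$ edges.
\item[(C3)] Every nonempty family of clusters has a member that is joined to the other members by at most $k$ edges.
\end{enumerate}
Then, with probability at least $1-8m\sigma Q$, Algorithm~\ref{alg:peel} returns $\hat{x}$ with $\supprt(\hat{x})=S$ and $\|\hat{x}-\bar{x}\|_\infty\le m\sigma$.
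\end{prop}
\begin{proof}
We first study the \emph{ideal run}, in which the test $|z(U)|\le m\sigma$ is replaced by the test $\delta_H(U)\cap S=\emptyset$. The subgraphs and candidates that occur in this run depend only on $S$.

When the loop of the ideal run ends, no candidate passes the test. Suppose that $U$ does. Some $v\in U$ was added to $W$ at the last deletion of an edge touching $U$, or at the start if there was no such deletion. The last scan of $v$ took place after that moment, when $U$ was already a candidate that passes. That scan was successful and returned $v$ to $W$, a contradiction.

Next we show that the loop ends with no edges. Suppose not, and let $V'$ be the set of vertices that still have an edge. All of them have degree at least two. By (C3), some cluster $K$ that meets $V'$ is joined by at most $k$ edges to the other clusters that meet $V'$. Put $U:=K\cap V'$.

The path in $S$ between two vertices of $U$ is still in $H$. Otherwise, consider the first of its edges to be deleted. Edges of $S$ are deleted only in Step 5, at a vertex of degree one. That vertex must be an end of the path, and it is left without edges, although it lies in $V'$. By (C1) and (C2), $U$ therefore induces in $H$ a tree that has no path with $\ell$ edges. Since all degrees are at least two, $\delta_H(U)\ne\emptyset$. The edges of $\delta_H(U)$ lead to other clusters that meet $V'$, so there are at most $k$ of them and none is in $S$. Thus $U$ is a candidate that passes, a contradiction.

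Now consider the actual run. As long as it agrees with the ideal run, we have
\begin{equation}\label{eq:inv}
z=\sum_{e\in H}\bar{x}_eA_e+\nu',\qquad\|\nu'\|_1\le m\sigma .
\end{equation}
This holds at the start. Steps 5 and 6 preserve it, because $a_{ue}=-a_{ve}$ and the noise at $v$ is only moved to $u$. Step 10 deletes only edges outside $S$.

By \eqref{eq:inv}, $z(U)$ is within $m\sigma$ of a signed sum of the values $\bar{x}_e$ with $e\in\delta_H(U)$. So the two tests can disagree only if $\delta_H(U)$ meets $S$ and this sum has absolute value at most $2m\sigma$. By \eqref{eq:anti}, this occurs for some test of the ideal run with probability at most $4m\sigma Q$. Likewise, some nonzero entry has $|\bar{x}_e|\le2m\sigma$ with probability at most $4m\sigma n$. Outside these two events the runs agree, every value assigned has error at most $m\sigma$ by \eqref{eq:inv}, and the final thresholding leaves exactly the entries in $S$.
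\end{proof}

\begin{remark}
Conditions (C1)--(C3) can be checked in linear time. For (C3), contract the clusters and repeatedly delete a vertex of degree at most $k$. Condition (C1) says that $S$ omits at least two edges of every cycle, which is equivalent to every edge being determined. The condition of \cite{zhao2018} requires $S$ to omit more than half of every cycle.
\end{remark}

For a random support, the three conditions cost almost nothing. The reason is that if (C1) or (C3) fails, a few extra random edges are likely to close a cycle.

\begin{thm}\label{thm:exact}
Let $A$ be the incidence matrix of any simple graph. Let $0<\epsilon\le1/2$ and $0<\eta<1$, and let $\bar{x}$ be a random signal of rate $p\le1-\epsilon$. Run Algorithm~\ref{alg:peel} with
\begin{equation*}
k=\lfloor2/\epsilon\rfloor,\qquad\ell=\lceil\epsilon^{-1}\ln(m^2/\eta)\rceil,
\end{equation*}
and suppose that $\sigma\le\eta/(8mQ)$. Then $\supprt(\hat{x})=S$ and $\|\hat{x}-\bar{x}\|_\infty\le m\sigma$, except with probability at most
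\begin{equation}
\frac{2}{\epsilon}\,\pi(p+\epsilon)+2\eta .
\end{equation}
\end{thm}
\begin{proof}
Form $R\supseteq S$ by adding each remaining edge independently with probability $\epsilon/(1-p)\ge\epsilon$. Then $R$ has rate $p+\epsilon$, so it contains a cycle with probability $\pi:=\pi(p+\epsilon)$.

Suppose that (C1) fails. Then $S$ contains a cycle, or some edge outside $S$ has both ends in one cluster. Given $S$, the set $R$ contains a cycle with probability at least $\epsilon$.

Suppose that (C3) fails for a family of $t$ clusters. At least $(k+1)t/2>t/\epsilon$ edges run between different members, and none of them is in $S$. The number of them in $R$ is binomial with mean greater than $t$, so it is at least $t$ with probability at least $1/2\ge\epsilon$. Any $t$ edges between $t$ clusters close a cycle together with $S$.

It follows that (C1) or (C3) fails with probability at most $\pi/\epsilon$.

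Given $R$, each of its edges lies in $S$ independently with probability $p/(p+\epsilon)\le1-\epsilon$. A forest contains at most $m^2$ paths. So (C2) fails with probability at most $\pi+m^2e^{-\epsilon\ell}\le\pi+\eta$. The theorem now follows from Proposition~\ref{prop:support}.
\end{proof}

\begin{cor}\label{cor:threshold}
Consider any sequence of simple graphs with $n\to\infty$, and let $p^*:=\sup\{p\mid\pi(p)\to0\}$.
\begin{enumerate}
\item[(a)] If $p>p^*$, no oracle recovers $\bar{x}$ with probability tending to one, even without noise.
\item[(b)] If $p<p^*$, there is a constant $c$, depending only on $p^*-p$, with the following property. For $\sigma\le n^{-2}(\ln n)^{-c}$, Algorithm~\ref{alg:peel} takes $O(n(\ln n)^c)$ operations and, with probability tending to one, returns the exact support and all values to within $m\sigma$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) is Proposition~\ref{prop:limits}(a). For (b), take $\epsilon=(p^*-p)/2$ and $\eta=1/\ln n$ in Theorem~\ref{thm:exact}. Since $\pi$ is increasing, $\pi(p+\epsilon)\to0$.
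\end{proof}

\subsection{Using Measurement Precision to Handle Any Support}
The preceding algorithms find the vectors orthogonal to $\range(\Phi_S)$ by a short search, which relies on the support being random. If $y$ is known very precisely, lattice reduction finds them for every support. The argument follows \cite{lagarias1985,frieze1986}, and a related method is used for discrete signals in \cite{gamarnik2021}. Locating errors from the span of their columns goes back to \cite{metzner1990}.

We use the following result of \cite{lll1982}. Given a basis of an integer lattice of rank $m$, one can compute in polynomial time a basis $b_1,\dots,b_m$ with this property: if the lattice contains $r$ linearly independent vectors of Euclidean norm at most $t$, then $b_1,\dots,b_r$ have norm at most $2^mt$.

\begin{thm}\label{thm:lll}
Let $\Phi$ be an integer matrix with entries of absolute value at most $2^b$, where $b\geq1$, and let $0<\eta<1$. Let $\bar{x}$ have an arbitrary support $S$ and random values. There is an integer $P$ with
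\begin{equation*}
\log P=O\big(m^2(b+\log m)+\log(1/\eta)\big)
\end{equation*}
such that, if $\sigma\le1/P$, the closure $\bar{S}$ can be computed from $y$ with probability at least $1-\eta$. The running time is polynomial in $n$, $\log P$ and $\log(2+\|y\|_\infty)$.
\end{thm}
\begin{proof}
Let $L:=\range(\Phi_S)$ and $r:=\dim L^\perp$. By Cramer's rule and Hadamard's inequality, $L^\perp$ has a basis of integer vectors of norm at most $D:=(m2^b)^m$. Put
\begin{equation*}
B:=2^m\cdot3mD,\qquad P:=\lceil6mB(2B+1)^m/\eta\rceil .
\end{equation*}
Round $Py$ to an integer vector $w$, so that $\|w-P\Phi\bar{x}\|_\infty\le2$. Reduce the lattice of all vectors $(u,u^\top w)$ with $u\in\mathbb{Z}^m$.

For $u\in L^\perp$ we have $|u^\top w|\le2m\|u\|_2$. So the lattice has $r$ independent vectors of norm at most $3mD$, and at least $r$ vectors of the reduced basis have norm at most $B$.

Now let $u\notin L^\perp$ be an integer vector with $\|u\|_\infty\le B$. If $|u^\top w|\le B$, then $|u^\top\Phi\bar{x}|\le3mB/P$. By \eqref{eq:anti} this has probability at most $6mB/P$. There are at most $(2B+1)^m$ such vectors. So, with probability at least $1-\eta$, every lattice vector of norm at most $B$ has $u\in L^\perp$. The $u$-parts of the reduced basis vectors of norm at most $B$ then span $L^\perp$, and $\bar{S}$ is the set of columns orthogonal to them.
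\end{proof}

For an incidence matrix, knowing $\bar{S}$ gives every determined entry to within $m\sigma$. The edges outside $\bar{S}$ are zero, and the value on a bridge of $\bar{S}$ is, up to sign, the sum of $y$ over one of its sides. The price is exponentially small noise, compared with constant noise in Theorem~\ref{thm:local} and inverse polynomial noise in Theorem~\ref{thm:exact}.

\section{Examples}
Both examples in this section are analytical. The first measures the gain over $\ell_1$-minimization. The second shows that the hypothesis of Theorem~\ref{thm:local} cannot be relaxed to three nonzeros per column.

\begin{exm}
Fix $0<q<1/2$. For even $g\to\infty$, let $\mathcal{G}$ consist of $\lceil q^{-g}\rceil$ cycles of length $g$ that share one vertex, and let the values be standard normal. Each cycle lies in $S$ independently with probability $p^g$. Hence $p^*=q$, and Algorithm~\ref{alg:peel} succeeds for every $p<q$.

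In each cycle, mark every second edge and one further edge. With probability at least $(p/2)^{g/2+1}$, all marked edges lie in $S$ and carry flow in the same direction around the cycle. If $p>2q^2$, this happens in some cycle with probability tending to one. A small circulation in the opposite direction then decreases the $\ell_1$-norm, so \eqref{eq:l1} fails. Every vertex of this cycle is touched by $S$ and almost surely has a nonzero measurement. The cycle therefore survives the reduction of \cite{zhao2018}, and that algorithm fails too. For $q=0.1$, both methods fail above rate $0.02$, while peeling succeeds at every rate below $0.1$.
\end{exm}

\begin{exm}
Let $\Phi$ be an $m\times m$ matrix with independent columns, each having ones in three random rows and zeros elsewhere, and let $p=0.85$. The columns in $S$ form a random 3-uniform hypergraph with $(c+o(1))m$ edges, where $c=0.85$. Two known facts hold with probability tending to one. For $c<0.917$ these columns are linearly independent over $\mathrm{GF}(2)$, and hence over $\R$ \cite{dubois2002,pittel2016}. For $c>0.819$ a constant fraction of them form a \emph{core}, in which no row is touched exactly once \cite{molloy2005}. By the first fact, $\beta(p)\to0$ and an oracle recovers the whole signal.

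Fix a radius $r$. All but $o(m)$ columns have an acyclic neighborhood of radius $r+1$. Let $e$ be such a column in the core. Set $w_e=1$ and move outward from $e$. Whenever a row within distance $r$ receives a nonzero contribution, cancel it with one further column of the core. The resulting vector $w$ is supported in $S$, and $\Phi w$ vanishes within distance $r$ of $e$. By Lemma~\ref{lem:line}, every decoder that uses only the measurements within distance $r$ fails at $e$, even if it knows $S$. So local decoders miss a constant fraction of the entries, and this fraction does not depend on $r$.
\end{exm}

\section{Conclusion}
We have shown that, for random signals on the edges of an arbitrary graph, efficient recovery reaches the information-theoretic limit. A local algorithm finds nearly all determined entries at every rate, and a peeling algorithm finds the whole signal at every rate below the threshold of an oracle that knows the support.

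The results have three limitations. The running times are linear or nearly linear in the size of the graph, but exponential in a power of $1/\gamma$ or $1/\epsilon$, and we make no claim about practical performance. Recovery of the whole signal exactly at the threshold is obtained only at the precision of Theorem~\ref{thm:lll}. Finally, we do not address how well the undetermined entries can be estimated.

\end{document}
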